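# Sharp thresholds for normal approximation via cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study standardized random variables whose cumulants satisfy $|\Gamma_j|\le (j!)^{1+\gamma}/\Delta^{j-2}$ for $j\ge3$, where $\gamma>0$ is fixed and $\Delta\to\infty$. On the scale $R=\Delta^{1/(1+2\gamma)}$ we find a convex domain in which these bounds determine the truncated Laplace transform up to an exponentially small error. At frequencies beyond its boundary they permit lattice-like behaviour. The domain is given by an obstacle problem for subharmonic functions and lies between two explicit discs. In terms of this problem we obtain the asymptotically best constants in the Berry–Esseen bound and in the approximation of absolute moments of non-even order $p<1+4\gamma$. We also obtain the extreme values of the Cramér tail ratio and the optimal exponential rate of concentration on the scale $R$.

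## 1. Introduction and main theorem

### 1.1. Cumulants

Write $\Gamma_j(Z)$ for the $j$th cumulant of a real random variable $Z$. Let $\mathcal S(\gamma,\Delta)$ be the class of all $Z$ with mean zero, variance one and
$$|\Gamma_j(Z)|\le \frac{(j!)^{1+\gamma}}{\Delta^{j-2}},\qquad j\ge3. \tag{1.1}$$
This is the Statulevičius condition. Throughout, $N$ is standard normal with density $\varphi$ and distribution function $\Phi$, and
$$R:=\Delta^{1/(1+2\gamma)}.$$
Condition (1.1) has three classical consequences [11, 2, 13]: a Berry–Esseen bound $c_\gamma/R$, a Cramér-type approximation of $\mathbb P(Z\ge x)$ for $x$ up to a small multiple of $R$, and a concentration inequality. The survey [5] contains proofs and many applications.

Eichelsbacher and Knichel [6] added a fourth consequence: $\mathbb EZ^k-\mathbb EN^k=O(\Delta^{-2})$ for even $k$. They point out in their Remark 1.3 that this rate does not involve $\gamma$, whereas the zone of normal convergence does.

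We ask where the transition between these two kinds of behaviour lies. At the location $aR$, down to which resolution do the moments force the law of $Z$ to look smooth? For $\gamma>0$ there is a sharp threshold. It determines the asymptotically best constants in the classical estimates and in the estimates for absolute moments.

### 1.2. The threshold

Fix $\gamma>0$ and put $\alpha=1/(1+\gamma)$ and $\omega(r)=r^\alpha/\alpha$. Define two functions on $\mathbb C$ by
$$\Theta(x+iy)=\min\Big\{\omega(|x+iy|),\ \omega(|x|)+\frac{y^2}2\Big\},\qquad 
\Psi(w)=\inf_{x\in\mathbb R}\sup_{y\in\mathbb R}\Big\{\Theta(w+x+iy)+\frac{x^2-y^2}2\Big\}.$$
Let $V$ be the largest subharmonic function with $V\le\Psi$.

We show in Section 3 that $V(a)\le a^2/2$ for real $a$, with equality exactly on an interval $[-\sigma,\sigma]$. For $|a|<\sigma$ the limit
$$\tau(a):=\lim_{b\downarrow0}\frac{V(a+ib)-V(a)}{b}$$
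exists. Put
$$\mathcal D:=\{a+is:\ |a|<\sigma,\ |s|<\tau(a)\},\qquad \tau_0:=\tau(0).$$
These objects depend only on $\gamma$, as do the radii $\rho_\pm>0$ given by
$$\rho_-^{2-\alpha}=\min_{u>0}\frac{4(\sinh u)^\alpha}{\alpha(2u+1-e^{-2u})},\qquad
\rho_+^{2-\alpha}=\min_{u\ge0}\frac{4(\cosh u)^\alpha}{\alpha(2u+1+e^{-2u})}. \tag{1.2}$$

**Theorem 1.1.** *Let $\gamma>0$.*

*(a) The set $\mathcal D$ is open, convex and symmetric in both axes, and*
$$\{|z|<\rho_-\}\subset\mathcal D\subset\{|z|<\rho_+\}.$$

*(b) Let $\mathcal C\subset\mathcal D$ be compact. For every sufficiently small $\eta>0$ there is $c>0$ such that, as $\Delta\to\infty$,*
$$\mathbb E\big[e^{zZ};\,|Z|\le\sigma R\big]=\exp\Big(\sum_{2\le j\le\eta R^2}\frac{\Gamma_j(Z)}{j!}z^j\Big)+O\big(e^{(\operatorname{Re}z)^2/2-cR^2}\big), \tag{1.3}$$
*uniformly in $Z\in\mathcal S(\gamma,\Delta)$ and $z\in R\,\mathcal C$.*

*(c) Let $|a|<\sigma$ and $s>\tau(a)$. There are $\delta,c>0$ such that the following holds for all large $\Delta$. Let $\mathbb L$ be any translate of $h\mathbb Z$, where $h=2\pi/(sR)$. Let $g$ be a continuous real function supported in $[(a-\delta)R,(a+\delta)R]$ with $|g|\varphi\le1$. Then some $Z\in\mathcal S(\gamma,\Delta)$ satisfies*
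$$\mathbb Eg(Z)\ge h\sum_{x\in\mathbb L}g(x)\varphi(x)-e^{-cR^2}.$$

In the next two statements, suprema and infima over $Z$ run through $\mathcal S(\gamma,\Delta)$, and $\Delta\to\infty$ with all other parameters fixed. The Riemann zeta function is denoted by $\zeta$.

**Corollary 1.2.** *Let $\gamma>0$.*

*(a) The quantity $\sup_Z|\mathbb Ee^{isRZ}|$ tends to $0$ if $0<s<\tau_0$ and to $1$ if $s>\tau_0$.*

*(b) The Kolmogorov distance satisfies*
$$\sup_Z\sup_x|\mathbb P(Z\le x)-\Phi(x)|\sim\frac{\sqrt{\pi/2}}{\tau_0R}.$$

*(c) If $0<p<1+4\gamma$ and $p$ is not an even integer, then*
$$\sup_Z\big|\mathbb E|Z|^p-\mathbb E|N|^p\big|\sim\sqrt{\frac2\pi}\,|\zeta(-p)|\Big(\frac{2\pi}{\tau_0R}\Big)^{p+1}.$$
*For $p\ge1+4\gamma$ the supremum is $O(\Delta^{-2})$.*

For the tails we write the Cramér correction as
$$L_Z(x)=\frac{x^2}2+\min_{0\le\lambda\le2x}\Big\{\sum_{j=2}^{m}\frac{\Gamma_j(Z)}{j!}\lambda^j-\lambda x\Big\},\qquad m=\lfloor1/\gamma\rfloor+2 .$$
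It vanishes identically when $\gamma>1$.

**Theorem 1.3.** *Let $\gamma>0$.*

*(a) For every $a>0$,*
$$R^{-2}\log\sup_Z\mathbb P(Z\ge aR)\to-V(a).$$
*In particular, the limit is the Gaussian value $-a^2/2$ if and only if $a\le\sigma$.*

*(b) Let $0<a<\sigma$, $x=aR$ and $\theta=2\pi a/\tau(a)$. Then*
$$\sup_Z\frac{\mathbb P(Z\ge x)}{(1-\Phi(x))e^{L_Z(x)}}\to\frac{\theta}{1-e^{-\theta}},\qquad
\inf_Z\frac{\mathbb P(Z\ge x)}{(1-\Phi(x))e^{L_Z(x)}}\to\frac{\theta}{e^{\theta}-1}.$$

**Remark 1.4.** We have no closed formula for $V$, but $\sigma$ and $\tau_0$ both lie in $[\rho_-,\rho_+]$. Numerical evaluation of (1.2) places this interval inside $(2.05,2.10)$ for $\gamma=1$ and inside $(2.17,2.18)$ for $\gamma=2$. Both radii tend to $\sqrt{2e}$ as $\gamma\to\infty$.

For $\gamma=1$ the asymptotically best Berry–Esseen constant thus lies between $0.59$ and $0.62$. The non-asymptotic results of [13], as quoted in [5, Section 2], give a constant of about $175$ and a Cramér zone of about $0.1R$. All our statements are asymptotic, and we do not treat $\gamma=0$.

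That $R$ is the right order for the zone is known from sums of Weibull-like variables; see [5]. For $\gamma=0$, Berry–Esseen bounds are derived from zones of control of the characteristic function in [7]. Absolute moments of independent sums go back to [1]. We know of no earlier sharp threshold or asymptotically exact constant for the class (1.1) with $\gamma>0$.

Our methods have several sources. When finitely many moments are prescribed, the extremal problem belongs to the Chebyshev–Markov–Stieltjes theory, whose duality principle we use [10]. The comparison functions of Section 3 are the semicircle potentials of weighted potential theory [12]. Passing from subharmonic envelopes to entire functions by $\bar\partial$-estimates is standard for Bergman kernels; see for instance [3]. The applications use the extremal band-limited functions of [8, 4], in the way Beurling's function is used for Esseen's inequality in [14]. The new step is to convert the cumulant bounds, together with positivity of the law, into a growth condition on entire test functions, with no loss on the exponential scale.

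Section 2 replaces (1.1) by linear constraints, and Section 3 treats the obstacle problem. Section 4 links the two, and Section 5 completes the proof of Theorem 1.1. Sections 6 and 7 contain the applications.

## 2. Cumulants and Hermite moments

From now on $\gamma>0$ is fixed, $\Delta$ is large, and
$$n:=R^2,\qquad M_j:=(j!)^{1+\gamma}\Delta^{-j}.$$
Note that $R\Delta=n^{1+\gamma}$. The constants $C,c>0$ may change from line to line and depend on fixed parameters, but not on $\Delta$ or $Z$. All error terms are uniform in $Z$.

Let $H_j(x)=\mathbb E(x+iN)^j$ be the Hermite polynomials and put $\mu_j=\mathbb EH_j(Z)$. For standardized $Z$ we have the identity of formal power series
$$\sum_{j\ge0}\frac{\mu_j}{j!}z^j=\exp\Big(\sum_{j\ge3}\frac{\Gamma_j}{j!}z^j\Big). \tag{2.1}$$
Let $\mathcal H$ be the class of all $Z$ with $\mu_1=\mu_2=0$ and $|\mu_j|\le M_j$ for $j\ge3$.

**Lemma 2.1.** *(a) Fix $\vartheta\in(0,1)$. If $Z\in\mathcal S(\gamma,\Delta/\vartheta)$, then $|\mu_j|\le e^{o(n)}\vartheta^jM_j$, uniformly in $j$.*

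*(b) If $Z\in\mathcal H$, then $|\Gamma_j|\le CM_j$ for $j\ge3$. Hence $\mathcal H\subset\mathcal S(\gamma,\Delta)$ for large $\Delta$.*

*Proof.* Write $\big(\sum_{k\ge3}(k!)^\gamma z^k\big)^l=\sum_{j\ge3l}a_{l,j}(j!)^\gamma z^j$. We have
$$\sum_{k=3}^{j-3}\binom jk^{-\gamma}\le Cj^{-3\gamma}.$$
Indeed, fix an integer $k_0\ge3+1/\gamma$. The terms with $k_0\le k\le j-k_0$ total at most $j\binom j{k_0}^{-\gamma}$, and the others total at most $2k_0\binom j3^{-\gamma}$.

Since $a_{l,j}=\sum_k\binom jk^{-\gamma}a_{l-1,j-k}$ and $j\ge3l$, induction gives $a_{l,j}\le C^l(l!)^{-3\gamma}$. For $Z\in\mathcal S(\gamma,\Delta)$, (2.1) now yields
$$|\mu_j|\le M_j\sum_{l\ge0}\frac{(C\Delta^2)^l}{(l!)^{1+3\gamma}}\le M_j\exp\big(C\Delta^{2/(1+3\gamma)}\big)=M_je^{o(n)} .$$
Replacing $\Delta$ by $\Delta/\vartheta$ proves (a). For (b), take logarithms in (2.1) to get $|\Gamma_j|\le M_j\sum_{l\ge1}a_{l,j}\le CM_j$. ∎

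For a real polynomial $F=\sum c_jH_j$, put
$$q(F)=c_0+\sum_{j\ge3}M_j|c_j| .$$
This functional is sublinear, and $q(F)\ge c_0=\mathbb EF(N)$.

**Lemma 2.2.** *For every continuous real $g$ of polynomial growth there is $Z\in\mathcal H$ with*
$$\mathbb Eg(Z)=q^*(g):=\inf\{q(F):F\text{ a polynomial},\ F\ge g\}.$$

*Proof.* The functional $q^*$ is finite and sublinear on the continuous functions of polynomial growth. By Hahn–Banach there is a linear $\ell\le q^*$ with $\ell(g)=q^*(g)$. It is positive, because $q^*(f)\le0$ for $f\le0$. On compactly supported functions it is therefore given by a measure.

Let $f\ge0$ and let $\chi_k$ be a cutoff equal to $1$ on $[-k,k]$. Then $0\le f(1-\chi_k)\le k^{-2}x^2f$, so the measure represents $\ell$ on the whole space. Finally, the inequalities $\ell(\pm H_j)\le q(\pm H_j)$ show that it is a probability law in $\mathcal H$. ∎

We also need the polynomial
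$$\Lambda(z)=\sum_{3\le j\le\eta n}\frac{\Gamma_j(Z)}{j!}z^j,\qquad\text{where }4\rho_+\eta^\gamma\le\tfrac12 .$$
For $Z\in\mathcal S(\gamma,\Delta)$ and $|z|\le4\rho_+R$, the bounds $(j!)^\gamma|z|^j\Delta^{2-j}$ on its terms decrease with ratio at most $1/2$. In this disc, therefore,
$$|\Lambda(z)|\le \frac{C|z|^3}{\Delta}=o(n),\qquad|\Lambda''(z)|\le \frac{CR}\Delta=o(1),\qquad|\Lambda(z)+\Lambda(-z)|\le \frac{C|z|^4}{\Delta^2}. \tag{2.2}$$
The terms with $j>m$ contribute $O(R^{2-2\gamma(m-1)})=o(1)$ there.

## 3. The obstacle problem

Write $z=x+iy$ and $w=a+ib$, and set
$$K(x,y)=\Theta(z)+\frac{x^2-y^2}2,\qquad B(x,b)=\sup_y\{K(x,y)+by\},\qquad Q(w)=\inf_x\{B(x,b)-ax\}.$$
Then $Q(w)=\Psi(w)-\operatorname{Re}w^2/2$. Thus $W(w):=V(w)-\operatorname{Re}w^2/2$ is the largest subharmonic minorant of $Q$.

The function $k(r)=\omega(r)-r^2/2$ is concave, has its maximum at $1$, and vanishes at $0$ and at $r_0=(2/\alpha)^{1/(2-\alpha)}>1$. We have
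$$K(x,y)=x^2+\min\{k(\max(|z|,1)),\,k(|x|)\}. \tag{3.1}$$
This gives two facts.

* **(K1)** $K(x,\cdot)$ is even and concave, and its one-sided derivatives at $y$ have modulus at most $|y|$. In particular $B(x,0)=K(x,0)=\omega(|x|)+x^2/2$.
* **(K2)** $\Theta(z)=\omega(|z|)$ for $|z|\ge r_0$, and $\partial_y^2K\le r_0^{\alpha-2}-1\le-\frac12$ for $|y|>r_0$.

### 3.1. Comparison functions

For $\rho>0$ define
$$B_\rho(x,b)=\int_0^{\sqrt{x^2+b^2}}\sqrt{t^2+\rho^2}\,dt,\qquad W_\rho(w)=\inf_x\{B_\rho(x,b)-ax\}.$$
If $w=\rho\cosh(u+iv)$ with $u\ge0$, the infimum is attained where $x+ib=\rho e^{iv}\sinh u$. Substitution gives
$$V_\rho(w):=W_\rho(w)+\tfrac12\operatorname{Re}w^2=\frac{\rho^2}4\big(2u+1+e^{-2u}\cos2v\big)\ge0. \tag{3.2}$$
So $W_\rho$ is harmonic off $[-\rho,\rho]$, zero on that segment, and negative on the rest of $\mathbb R$. Its normal derivative on either side of the segment is $\sqrt{\rho^2-a^2}$, so it is subharmonic.

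On a circle $|w|=r$ the sum $\cosh2u+\cos2v$ is constant. The $u$-derivative of the bracket in (3.2) along the circle is then $1+e^{-4u}-2e^{-2u}\cos 2v\ge0$. Hence on each such circle $V_\rho$ is largest on the imaginary axis and smallest on the real axis.

Since $B_\rho$ is convex and symmetric in its two arguments,
$$B_\rho(x,b)=\sup_y\{K_\rho(x,y)+by\},\qquad K_\rho(x,y):=W_\rho(y+ix)=V_\rho(y+ix)+\frac{x^2-y^2}2,$$
and $K_\rho$ is even and concave in $y$.

Take $\rho=\rho_-$. By (1.2) and (3.2), $V_\rho(w)\le\omega(|w|)$ on the imaginary axis, and hence everywhere. Together with $K_\rho(x,y)\le K_\rho(x,0)$ this gives $K_\rho\le K$. Therefore
$$W_{\rho_-}\le Q. \tag{3.3}$$

### 3.2. The envelope

**Lemma 3.1.** *The function $V$ exists, is even in $a$ and in $b$, and satisfies*
$$|V(w)-V(w')|\le C|w-w'|^\alpha,\qquad 0\le V(w)\le C|w|^\alpha .$$
*The function $W(a+ib)$ is concave in $a$ and convex in $b$. Moreover $W\le0$ on $\mathbb R$, and $W\ge W_{\rho_-}$.*

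*Proof.* By (K2), $\Theta$ is $\alpha$-Hölder on all of $\mathbb C$. The function $\Psi$ is finite by (3.3), and it inherits the Hölder bound from its definition.

By (3.3), $\Psi$ has subharmonic minorants. The upper regularization of their supremum is again such a minorant, so $V$ exists. It shares the symmetries of $\Psi$. Since $V(\cdot+v)-C|v|^\alpha$ is a minorant for every $v\in\mathbb C$, $V$ is Hölder.

On $\mathbb R$ we have $W\le Q\le B(0,0)=0$. Together with $V\ge V_{\rho_-}\ge0$ this gives $V(0)=0$ and the growth bound.

As an infimum of affine functions, $Q$ is concave in $a$. For real $t$, the function $\frac12(W(w+t)+W(w-t))$ is therefore a subharmonic minorant of $Q$, so it is at most $W(w)$. Thus $W$ is concave in $a$. Subharmonicity then gives $\partial_b^2W\ge-\partial_a^2W\ge0$ in the sense of distributions. ∎

*Proof of Theorem 1.1(a).* By Lemma 3.1, the real zeros of $W$ form a bounded interval $[-\sigma,\sigma]$ with $\sigma\ge\rho_-$. For $|a|<\sigma$, convexity in $b$ gives
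$$\tau(a)=\inf_{b>0}\frac{W(a+ib)}b\ge0. \tag{3.4}$$
So $\tau$ is even and concave, and $\tau(a)\ge\sqrt{\rho_-^2-a^2}$ for $|a|<\rho_-$. This proves everything except the outer inclusion.

Now take $\rho=\rho_+$. By (1.2) there is $r=\rho\cosh u$ with $V_\rho(r)=\omega(r)$. Hence $V_\rho\ge\omega(r)$ on the circle of radius $r$. Since $V_\rho(r)\le r^2/2$, we have $r\ge r_0>1$.

For $z=x+iy$ on this circle put $b=(1-r^{\alpha-2})y$. The concave function $y'\mapsto k(\max(|x+iy'|,1))+by'$ is stationary at $y$. By (3.1),
$$B(x,b)\le x^2+k(r)+by\le K_\rho(x,y)+by\le B_\rho(x,b).$$
The points $x+ib=\rho e^{iv}\sinh u$ obtained in this way form an ellipse around $0$. The corresponding points $w=\rho\cosh(u+iv)$ form a Jordan curve around $[-\rho,\rho]$, on which
$$W(w)\le B(x,b)-ax\le B_\rho(x,b)-ax=W_\rho(w).$$
Also $W\le0=W_\rho$ on the segment. By the maximum principle, $W\le W_\rho$ inside the curve. Hence $\sigma\le\rho_+$ and $\tau(a)\le\sqrt{\rho_+^2-a^2}$. ∎

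## 4. Entire test functions

For an entire function $f$ of exponential type define
$$\tilde f(z)=\mathbb Ef(z+N/R)=\sum_{j\ge0}c_j(f)(Rz)^j .$$
Power series expansion gives the inversion formula
$$f(w)=\mathbb E\tilde f(w+iN/R)=\sum_jc_j(f)H_j(Rw).$$
By Cauchy's theorem,
$$\tilde f(z)=\sqrt{\frac n{2\pi}}\int_{\mathbb R} f(a+ib)\,e^{-n(a+ib-z)^2/2}\,da,\qquad 
f(w)=\sqrt{\frac n{2\pi}}\int_{\mathbb R}\tilde f(x+iy)\,e^{n(x+iy-w)^2/2}\,dy, \tag{4.1}$$
for any $b$ in the first integral and any $x$ in the second.

**Lemma 4.1.** *Fix $l\ge0$ and $\vartheta\in(0,1)$. Let $f$ be entire with $|f(w)|\le(1+|w|)^le^{nV(w)}$. Then $|c_j(f)|M_j\le n^C(1+j)^C$. For $Z\in\mathcal S(\gamma,\Delta/\vartheta)$,*
$$\mathbb Ef(Z/R)=\sum_jc_j(f)\mu_j,\qquad|c_j(f)\mu_j|\le e^{o(n)}\vartheta^{j/2}. \tag{4.2}$$

*Proof.* Given $z$, use (K1) to choose $b$ with $|b|\le|y|$ and $B(x,b)=K(x,y)+by$. On the line $w=a+ib$,
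$$V(w)-\tfrac12\operatorname{Re}(w-z)^2\le\Theta(z)+Q(w)+ax-B(x,b)\le\Theta(z).$$
For $|a|\ge C(1+|z|)$ the left side is also at most $-a^2/4$, by Lemma 3.1. So (4.1) gives
$$|\tilde f(z)|\le C\sqrt n\,(1+|z|)^{l+1}e^{n\omega(|z|)} .$$
Cauchy's estimate on the circle $|z|=(j/n)^{1+\gamma}$ yields
$$|c_j(f)|\le n^C(1+j)^C\Delta^j(e/j)^{(1+\gamma)j}.$$
Stirling's formula gives the first claim, and Lemma 2.1 gives the bound in (4.2).

It remains to justify termwise integration. Keep $\Delta$ fixed and write $|\mu_i|\le A\vartheta^iM_i$. Since $M_i^{1/i}$ increases, for even $j$ we have
$$\mathbb EZ^j=\sum_i\binom ji\mu_i\,\mathbb EN^{j-i}\le A\big(\vartheta M_j^{1/j}+\sqrt j\big)^j .$$
Moreover $\mathbb E|H_j(Z)|\le(\|Z\|_j+\|N\|_j)^j$ and $\sqrt j=o(M_j^{1/j})$. Hence $\limsup_j(\mathbb E|H_j(Z)|/M_j)^{1/j}\le\vartheta<1$, and $\sum_j|c_j(f)|\,\mathbb E|H_j(Z)|$ converges. ∎

The next lemma is a converse, and it is here that positivity enters. We write $F_-=\max(-F,0)$.

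**Lemma 4.2.** *Let $F$ be a real polynomial that is nonnegative outside $[-\sigma R,\sigma R]$. If $q(F)\le A$ and $\mathbb EF_-(N)\le A$, then*
$$|F(Rw)|\le n^CA\,e^{nV(w)},\qquad w\in\mathbb C.$$

*Proof.* Write $F=\sum c_jH_j$. The assumptions give $|c_0|\le A$ and $\sum_{j\ge3}M_j|c_j|\le2A$. Since $1+x^2\le H_4(x)+11$,
$$|c_1|,\,|c_2|\le\mathbb E\big[|F|(H_4+11)\big](N)=24c_4+11c_0+2\,\mathbb E\big[F_-(H_4+11)\big](N)\le n^CA .$$
Put $f(w)=F(Rw)$. Because
$$\frac{|Rz|^j}{M_j}=\Big(\frac{(n|z|^\alpha)^j}{j!}\Big)^{1+\gamma}\le e^{n\omega(|z|)},$$
we obtain $|\tilde f(z)|\le n^CAe^{n\omega(|z|)}$.

Next, $\tilde f(z)=e^{-nz^2/2}\,\mathbb E[F(N)e^{RzN}]$ and $|F|=F+2F_-$. Hence
$$|\tilde f(x+iy)|\le e^{ny^2/2}\big(\tilde f(x)+2Ae^{n(\sigma|x|-x^2/2)}\big).$$
From $0=W(\sigma)\le B(|x|,0)-\sigma|x|$ we get $\sigma|x|-x^2/2\le\omega(|x|)$. The two estimates together give $|\tilde f|\le n^CAe^{n\Theta}$.

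By (K2), $\int e^{n(K(x,y)+by-B(x,b))}dy\le C$ uniformly in $x$ and $b$. The second formula in (4.1), optimized over $x$, therefore gives $|f|\le n^CAe^{n\Psi}$. Thus $n^{-1}\log(|f|/(n^CA))$ is a subharmonic minorant of $\Psi$, and it is at most $V$. ∎

We use Hörmander's theorem [9, Theorem 4.4.2] in the following form. Let $\phi$ be subharmonic on $\mathbb C$, let $w_0\in\mathbb C$, and let $v$ be smooth with $\int|v|^2e^{-\phi}<\infty$. Then $\bar\partial u=v$ has a smooth solution with
$$\int_{\mathbb C}\frac{|u|^2e^{-\phi}}{(1+|w-w_0|^2)^2}\le\int_{\mathbb C}|v|^2e^{-\phi}. \tag{4.3}$$
Put $\varepsilon=n^{-1/\alpha}$. By Lemma 3.1, $nV$ has bounded oscillation on discs of radius $\varepsilon$.

**Lemma 4.3.** *Fix $\vartheta\in(0,1)$. For $Z\in\mathcal S(\gamma,\Delta/\vartheta)$,*
$$\mathbb E\big[(1+|Z/R|)^2e^{nV(Z/R)}\big]\le e^{o(n)} .$$

*Proof.* Let $a_0\in\mathbb R$. Take a smooth cutoff $\chi$ equal to $1$ for $|w-a_0|\le\varepsilon/2$ and to $0$ for $|w-a_0|\ge\varepsilon$, with $|\bar\partial\chi|\le C/\varepsilon$. Apply (4.3) with $v=\bar\partial\chi$, $w_0=a_0$ and $\phi=nV+\log|w-a_0|^2$.

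Finiteness of the integral forces $u(a_0)=0$. So $P=\chi-u$ is entire with $P(a_0)=1$. The mean value inequality on discs of radius $\varepsilon$ gives
$$|P(w)|^2\le n^C(1+|w-a_0|)^6e^{n(V(w)-V(a_0))}.$$
By Cauchy's estimate for $P'$, we have $|P|\ge\frac12$ on a real interval $I$ centred at $a_0$. Its length $n^{-C}\le\varepsilon$ does not depend on $a_0$.

The entire function $(1+w^2)^5P(w)\overline{P(\bar w)}$ is nonnegative on $\mathbb R$. Applying Lemma 4.1 to a multiple of it, with $l=16$, gives
$$\mathbb P(Z/R\in I)\le e^{o(n)}(1+|a_0|)^{-4}e^{-nV(a_0)},$$
uniformly in $a_0$. Sum over a partition of $\mathbb R$ into such intervals. ∎

*Proof of Theorem 1.3(a).* Take a continuous $g$ with $0\le g\le1$, supported in $[aR,aR+2]$, with $g(aR+1)=1$. For every polynomial $F\ge g$, Lemma 4.2 gives $1\le n^Cq(F)e^{nV(a+1/R)}$. By Lemmas 2.1 and 2.2, some $Z\in\mathcal S(\gamma,\Delta)$ satisfies
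$$\mathbb P(aR\le Z\le aR+2)\ge e^{-nV(a)-o(n)} .$$
This is the lower bound.

For $0<t<1$ and $N$ independent of this $Z$, the variable $tZ+\sqrt{1-t^2}N$ lies in $\mathcal S(\gamma,\Delta/t)$. It is within distance $3$ of $taR$ with probability at least $e^{-nV(a)-o(n)}$. Lemma 4.3 forces $V(ta)\le V(a)$, so $V$ is nondecreasing on $[0,\infty)$.

Now let $Z\in\mathcal S(\gamma,\Delta)$ be arbitrary. Apply Lemma 4.3 with $\vartheta\Delta$ in place of $\Delta$. This replaces $R$ by $\kappa R$, where $\kappa=\vartheta^{1/(1+2\gamma)}$. Markov's inequality bounds $\mathbb P(|Z|\ge aR)$ by $\exp(-\kappa^2nV(a/\kappa)+o(n))$. Letting $\kappa\uparrow1$ gives
$$\mathbb P(|Z|\ge aR)\le e^{-nV(a)+o(n)}. \tag{4.4}$$
This is the upper bound. ∎

## 5. The two sides of the threshold

### 5.1. Proof of Theorem 1.1(b)

We first prove (1.3) for $Z\in\mathcal S(\gamma,\Delta/\vartheta)$ with $\vartheta\in(0,1)$ fixed.

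*Step 1: an entire approximation.* Let $\xi=a_0+is\in\mathcal C$ and $f_0(w)=e^{n(\xi w-a_0^2/2)}$. Choose $\delta>0$, uniformly in $\xi$, such that $|a|<\sigma$ and $\tau(a)-|s|\ge2\delta$ whenever $|a-a_0|\le2\delta$. By (3.4), for $|w-a_0|\le2\delta$,
$$V(w)-\frac1n\log|f_0(w)|\ge\frac{(a-a_0)^2-b^2}2+2\delta|b|\ge\frac{|w-a_0|^2}2. \tag{5.1}$$
Let $0\le\chi\le1$ be a smooth cutoff equal to $1$ for $|w-a_0|\le\delta$ and to $0$ for $|w-a_0|\ge2\delta$. Solve $\bar\partial u=f_0\bar\partial\chi$ by (4.3) with $\phi=2nV$ and $w_0=0$.

On the disc of radius $\varepsilon$ about $w$, the Cauchy–Pompeiu formula gives $|u(w)|\le C(\varepsilon^{-1}\|u\|_{L^2}+\varepsilon\|\bar\partial u\|_\infty)$. With (5.1) we obtain
$$|u(w)|\le n^C(1+|w|)^2e^{n(V(w)-\delta^2/2)}. \tag{5.2}$$
The function $f=\chi f_0-u$ is entire, and $|f(w)|\le n^C(1+|w|)^2e^{nV(w)}$.

On $[-\sigma,\sigma]$ we have $|f_0(a)|=e^{n(V(a)-(a-a_0)^2/2)}$. So $|f-f_0\mathbf 1_{[-\sigma,\sigma]}|$ obeys the bound (5.2) on $\mathbb R$. Lemmas 4.3 and 4.1 now give, for every fixed $\eta>0$,
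$$\mathbb E\big[f_0(Z/R);|Z|\le\sigma R\big]=\sum_{j\le\eta n}c_j(f)\mu_j+O(e^{-cn}). \tag{5.3}$$

*Step 2: the low coefficients.* For real $a$ we have $W(a)\le\min\{0,C|a|^\alpha-a^2/2\}$. Hence (5.2) implies
$$|f(a)-f_0(a)|e^{-na^2/2}\le|u(a)|e^{-na^2/2}+\mathbf 1_{\{|a-a_0|\ge\delta\}}e^{-n(a-a_0)^2/2}\le e^{-cn(1+a^2)} .$$
By (4.1) with $b=0$, there is $r>0$ such that $|\tilde f-\tilde f_0|\le e^{-cn}$ on $|z|\le r$.

For $j\le nr^\alpha$ we have $M_j\le(Rr)^j$. Cauchy's estimate then gives $|c_j(f)-c_j(f_0)|M_j\le e^{-cn}$. If $\eta\le r^\alpha$, Lemma 2.1 allows us to replace $c_j(f)$ in (5.3) by
$$c_j(f_0)=e^{n(\xi^2-a_0^2)/2}\,\frac{(R\xi)^j}{j!}.$$
By (2.1), $\sum_{j\le\eta n}\mu_jz^j/j!$ is a Taylor polynomial of $e^{\Lambda(z)}$. By (2.2) and Cauchy's estimate on $|z|=4\rho_+R$, the two differ at $z=R\xi$ by at most $e^{o(n)}2^{-\eta n}$. Since $|e^{n(\xi^2-a_0^2)/2}|\le1$, formula (1.3) follows.

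*Step 3: removing $\vartheta$.* Let $Z\in\mathcal S(\gamma,\Delta)$. Choose $\kappa=\vartheta^{1/(1+2\gamma)}$ so close to $1$ that $\kappa^{-1}\mathcal C\subset\mathcal D$. Apply what has been proved with $\vartheta\Delta$, $\kappa^{-1}\mathcal C$ and $\eta/\kappa^2$. This gives (1.3) with truncation at $\kappa\sigma R$.

By (4.4), the range $\kappa\sigma R<|Z|\le\sigma R$ contributes at most $\exp(n(|a_0|\sigma-\kappa^2\sigma^2/2)+o(n))$. For $\kappa$ close to $1$ this is $O(e^{n(a_0^2/2-c)})$, because $\sigma-|a_0|$ is bounded below on $\mathcal C$. ∎

### 5.2. Proof of Theorem 1.1(c)

Fix $s'\in(\tau(a),s)$. By (3.4) and continuity there are $b_0,\delta>0$ with $|a|+3\delta<\sigma$ and $W(t+ib_0)\le s'b_0$ for $|t-a|\le3\delta$. Choose $0<b\le\min\{b_0,s-s'\}$ with $W(ib)\le\delta^2/4$, and put $d(t)=\max\{|t-a|-2\delta,0\}$. Then
$$W(t\pm ib)\le s'b+d(t)^2/4,\qquad t\in\mathbb R. \tag{5.4}$$
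For $|t-a|\le3\delta$ this follows from convexity in $b$. For other $t$ it follows from $W(t+ib)\le W(ib)$.

Define the entire function
$$\psi(w)=\sqrt{\frac n{2\pi}}\int_{a-2\delta}^{a+2\delta}e^{-n(w-v)^2/2}dv.$$
It satisfies $0\le\psi\le1$ on $\mathbb R$, $\psi=1-O(e^{-cn})$ on $[a-\delta,a+\delta]$, and $|\psi(t\pm ib)|\le e^{n(b^2-d(t)^2)/2}$.

By Lemma 2.2 it suffices to show that $q(F)\ge h\sum_{\mathbb L}g\varphi-e^{-cn}$ for every polynomial $F\ge g$. The right side is at most $CR$, so we may assume $q(F)\le CR$. Also $\mathbb EF_-(N)\le2\delta R$, so Lemma 4.2 applies.

By (5.4), the function $G(x)=F(x)\varphi(x)\psi(x/R)$ satisfies
$$|G(R(t\pm ib))|\le n^C\exp\big(n(s'b+b^2/2-d(t)^2/4)\big).$$
Shifting the line of integration gives, for integers $k\ne0$,
$$\Big|\int G(x)e^{iksRx}dx\Big|\le n^C\exp\big(nb(s'+b/2-|k|s)\big).$$
Since $s'+b/2<s$, Poisson summation yields $\int G=h\sum_{\mathbb L}G+O(e^{-cn})$. With $\psi_R=\psi(\cdot/R)$ we conclude that
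$$\begin{aligned}
q(F)\ge\int F\varphi&=\int F\varphi(1-\psi_R)+h\sum_{\mathbb L}F\varphi\psi_R+O(e^{-cn})\\
&\ge\int g\varphi(1-\psi_R)+h\sum_{\mathbb L}g\varphi\psi_R+O(e^{-cn})\\
&=h\sum_{\mathbb L}g\varphi+O(e^{-cn}).
\end{aligned}$$
This proves (c), and the variable $Z$ obtained lies in $\mathcal H$. ∎

## 6. Kolmogorov distance and tail ratios

In the remaining proofs $T=sR$ and $h=2\pi/T$, and *cutoff* means a continuous function with values in $[0,1]$.

For $0<s<\tau_0$, Theorem 1.1(b), (2.2) and (4.4) give
$$\big|\mathbb Ee^{itZ}-e^{-t^2/2}\big|\le C\Delta^{-1}|t|^3e^{-t^2/4}+Ce^{-cn},\qquad|t|\le T. \tag{6.1}$$

*Proof of Corollary 1.2(a).* The case $s<\tau_0$ follows from (6.1). For $s>\tau_0$, apply Theorem 1.1(c) with $a=0$, $\mathbb L=h\mathbb Z$ and $g(x)=\chi(x)\cos Tx$. Here $\chi$ is a cutoff supported in $[-\delta R,\delta R]$ and equal to $1$ on $[-\delta R/2,\delta R/2]$. The lattice sum tends to $1$, and $\mathbb P(|Z|>\delta R/2)\to0$. ∎

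Let $e_\lambda(u)=e^{-\lambda u}\mathbf 1_{\{u\ge0\}}$ for $\lambda>0$. Graham and Vaaler [8] constructed continuous integrable functions $e_\lambda^-\le e_\lambda\le e_\lambda^+$ with Fourier transforms supported in $[-T,T]$ and
$$\int e_\lambda^+=\frac h{1-e^{-\lambda h}},\qquad\int e_\lambda^-=\frac h{e^{\lambda h}-1}. \tag{6.2}$$
Both norms $\|e^\pm_\lambda-e_\lambda\|_1$ are at most $h$, and both tend to $h/2$ as $\lambda\downarrow0$.

*Proof of Corollary 1.2(b).* Let $s<\tau_0$. The Fourier transforms of $e_\lambda^\pm$ are bounded by $1/|t|+h$. Compare $\mathbb Ee_\lambda^\pm(Z-x)$ with $\mathbb Ee_\lambda^\pm(N-x)$ by Fourier inversion and let $\lambda\downarrow0$. This gives
$$|\mathbb P(Z\ge x)-\mathbb P(N\ge x)|\le\frac{\varphi(0)h}2+\frac1{2\pi}\int_{-T}^T\Big(\frac1{|t|}+h\Big)\big|\mathbb Ee^{itZ}-e^{-t^2/2}\big|\,dt .$$
For $|t|\le1/\Delta$, bound the difference of characteristic functions by $t^2$. Elsewhere use (6.1). The integral is then $O(1/\Delta)=o(1/R)$, while $\varphi(0)h/2=\sqrt{\pi/2}/(sR)$.

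Let $s>\tau_0$. Apply Theorem 1.1(c) with $a=0$, $\mathbb L=h^2+h\mathbb Z$ and a cutoff $g$ supported in $[0,\delta R]$ and equal to $1$ on $[h^2,\delta R/2]$. We find $Z$ with
$$\mathbb P(Z\ge0)\ge h\sum_{k\ge0}\varphi(h^2+kh)-O(e^{-cn})=\frac12+\frac{\varphi(0)h}2+O(h^2).$$
Let $s\to\tau_0$ from both sides. ∎

*Proof of Theorem 1.3(b).* First let $0<s<\tau(a)$ and put $\mathcal K(z)=z^2/2+\Lambda(z)$. By (2.2), the function $\mathcal K(\lambda)-\lambda x$ has a unique minimizer $\lambda=x(1+o(1))$ in $[0,2x]$, and $\mathcal K'(\lambda)=x$. By the sentence following (2.2),
$$\mathcal K(\lambda)-\lambda x=-x^2/2+L_Z(x)+o(1),\qquad L_Z(x)=o(n).$$
Define a measure $\nu$ by
$$\int f\,d\nu=e^{-\mathcal K(\lambda)}\,\mathbb E\big[f(Z-x)e^{\lambda Z};\,|Z|\le\sigma R\big].$$
Theorem 1.1(b) and (2.2) give, uniformly for $|t|\le T$,
$$\int e^{itu}\nu(du)=e^{-t^2(1+o(1))/2}+O(e^{-cn}).$$
Since $\|e_\lambda^\pm\|_1=O(1/R)$, Fourier inversion yields $\int e_\lambda^\pm d\nu=\int e^\pm_\lambda\varphi+o(1/R)$. Using $\int e_\lambda\varphi\sim\varphi(0)/\lambda$ and $\varphi\le\varphi(0)$, we get
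$$\varphi(0)\int e_\lambda^-+o(1/R)\le\int e_\lambda\,d\nu\le\varphi(0)\int e_\lambda^++o(1/R).$$
Now $\mathbb P(x\le Z\le\sigma R)=e^{\mathcal K(\lambda)-\lambda x}\int e_\lambda\,d\nu$, and $\mathbb P(Z>\sigma R)$ is negligible by (4.4). Put $\theta_s=xh=2\pi a/s$. By (6.2) and $1-\Phi(x)\sim\varphi(x)/x$, the ratio in the theorem lies between $\theta_s/(e^{\theta_s}-1)+o(1)$ and $\theta_s/(1-e^{-\theta_s})+o(1)$.

Next let $s>\tau(a)$. The variables supplied by Theorem 1.1(c) lie in $\mathcal H$, so Lemma 2.1(b) gives $L_Z(x)=o(1)$ for them.

Take $\mathbb L=x+h^2+h\mathbb Z$ and $g=e^{x^2/2}\chi$, where the cutoff $\chi$ is supported in $[x,x+\delta R]$ and equals $1$ on $[x+h^2,x+\delta R/2]$. We obtain $Z$ with
$$\mathbb P(Z\ge x)\ge(1+o(1))\,h\varphi(x)\sum_{k\ge0}e^{-k\theta_s}.$$

Then take $\mathbb L=x-h^2+h\mathbb Z$ and $g=-e^{x^2/2}\chi$, where now $\chi$ is supported in $[x-h^2,x+\delta R]$ and equals $1$ on $[x,x+\delta R/2]$. By (4.4), $\mathbb P(Z>x+\delta R/2)$ is negligible. We obtain $Z$ with
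$$\mathbb P(Z\ge x)\le(1+o(1))\,h\varphi(x)\sum_{k\ge1}e^{-k\theta_s}.$$
Let $s\to\tau(a)$ from both sides. ∎

## 7. Absolute moments

Carneiro, Littmann and Vaaler [4, Theorems 2 and 3] constructed even continuous integrable functions $G^-_\lambda\le e^{-\lambda x^2}\le G^+_\lambda$ with Fourier transforms supported in $[-T,T]$ and
$$\int G_\lambda^+=h\sum_{k\in\mathbb Z}e^{-\lambda h^2k^2},\qquad\int G_\lambda^-=h\sum_{k\in\mathbb Z}e^{-\lambda h^2(k+1/2)^2}.$$
By Poisson summation, both $L^1$-errors are at most
$$\beta(\lambda):=h\sum_{k\in\mathbb Z}e^{-\lambda h^2k^2}-\sqrt{\frac\pi\lambda}=2\sqrt{\frac\pi\lambda}\sum_{k\ge1}e^{-k^2T^2/(4\lambda)}\le h .$$
Below, $\Gamma$ without an index is Euler's Gamma function. Termwise integration and the functional equation of $\zeta$ give, for non-even $p>0$,
$$\int_0^\infty\frac{\beta(\lambda)}{\lambda^{p/2+1}}\,d\lambda=2\sqrt\pi\,\Gamma\Big(\frac{p+1}2\Big)\zeta(p+1)\Big(\frac2T\Big)^{p+1}=2\,\Gamma\Big(-\frac p2\Big)\zeta(-p)\,h^{p+1}. \tag{7.1}$$

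*Proof of Corollary 1.2(c).* Even $p$ are covered by [6, Theorem 1.1], so let $p>0$ be non-even. Put
$$d(t)=\mathbb E\cos(tZ)-e^{-t^2/2},\qquad D(\lambda)=\mathbb Ee^{-\lambda Z^2}-\mathbb Ee^{-\lambda N^2}.$$
Fix $0<s<\tau_0$. For each fixed $k\ge0$, the derivative $d^{(k)}$ is uniformly bounded on $\mathbb R$, and
$$|d^{(k)}(t)|\le C\Delta^{-2}e^{-t^2/8}+Ce^{-cn},\qquad|t|\le T. \tag{7.2}$$
To see (7.2), apply (1.3) within distance $1$ of $i[-T,T]$. By (2.2), the even part of $e^{z^2/2}(e^{\Lambda(z)}-1)$ is $O(\Delta^{-2}e^{-|z|^2/4})$ there. Now use Cauchy's estimate. The omitted term $\mathbb E[|Z|^k;|Z|>\sigma R]$ is $O(e^{-cn})$ by (4.4) and Cauchy–Schwarz.

Since $D^{(k)}(\lambda)=\mathbb E\,d^{(2k)}(\sqrt{2\lambda}N)$, it follows that $D^{(k)}=O(\Delta^{-2})$ on $[0,1]$. We use the identity
$$\Gamma\Big(-\frac p2\Big)|x|^p=\int_0^\infty\Big(e^{-\lambda x^2}-\sum_{0\le k<p/2}\frac{(-\lambda x^2)^k}{k!}\Big)\frac{d\lambda}{\lambda^{p/2+1}},$$
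whose integrand has constant sign. Taking expectations and applying Taylor's formula on $[0,1]$, we get
$$\Gamma\Big(-\frac p2\Big)\big(\mathbb E|Z|^p-\mathbb E|N|^p\big)=\int_1^\infty\frac{D(\lambda)}{\lambda^{p/2+1}}\,d\lambda+O(\Delta^{-2}). \tag{7.3}$$

*Upper bound.* For $\lambda\ge1$ the functions $G^\pm_\lambda$ are even and bounded in $L^1$. By (7.2) and Fourier inversion, $\mathbb EG_\lambda^\pm(Z)-\mathbb EG_\lambda^\pm(N)=O(\Delta^{-2})$. Hence $|D(\lambda)|\le\varphi(0)\beta(\lambda)+C\Delta^{-2}$. By (7.1) and (7.3),
$$\big|\mathbb E|Z|^p-\mathbb E|N|^p\big|\le2\varphi(0)|\zeta(-p)|\,h^{p+1}+C\Delta^{-2}.$$

*Lower bound.* Now let $s>\tau_0$ and put
$$g_0(x)=\int_1^\infty e^{-\lambda x^2}\frac{d\lambda}{\lambda^{p/2+1}}\le\frac2pe^{-x^2}.$$
Apply Theorem 1.1(c) with $a=0$ and $\mathbb L=h\mathbb Z$ to $\frac p2\chi g_0$, where $\chi$ is the cutoff from the proof of Corollary 1.2(a). We find $Z$ for which the integral in (7.3) is at least
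$$\varphi(0)\int_1^\infty\frac{\beta(\lambda+1/2)}{\lambda^{p/2+1}}\,d\lambda-O(e^{-cn})\ge\varphi(0)\int_0^\infty\frac{\beta(\lambda)}{\lambda^{p/2+1}}\,d\lambda-O(e^{-cn}).$$
Here we used that the range $0<\lambda\le3/2$ contributes $O(e^{-cn})$ to the last integral. For this $Z$,
$$\big|\mathbb E|Z|^p-\mathbb E|N|^p\big|\ge2\varphi(0)|\zeta(-p)|\,h^{p+1}-C\Delta^{-2}.$$

If $p\ge1+4\gamma$, then $h^{p+1}=O(\Delta^{-2})$ and the upper bound gives the claim. If $p<1+4\gamma$, then $\Delta^{-2}=o(h^{p+1})$, and we let $s\to\tau_0$ from both sides. ∎
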